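# Completeness and Amenability within Monadic Datalog

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over sequences with concatenation, Datalog needs no intermediate predicates of arity above one. We ask which built-in relations have this effect: when does stratified monadic Datalog express every computable function on finite sets? The answer is geometric.

Over a connected, effectively given structure of bounded degree, this happens for some computable finite coloring of the elements if and only if the Gaifman graph is one-ended and non-amenable. Over the natural numbers with successor and finitely many strictly increasing computable functions, each with a test for its range, non-amenability is necessary and sufficient without any coloring. With successor, order, and finitely many Presburger-definable relations, the expressible functions are either those recognized by finite automata or all computable ones. In each complete case, two strata suffice, and monotone functions need negation only on built-in relations.

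## 1 Introduction

The arity of intermediate predicates is a basic resource in Datalog. On finite relational structures it gives rise to strict hierarchies [11]. On trees, monadic programs have the power of finite automata [10]. Built-in operations can change this picture entirely. Aamer, Hidders, Paredaens and Van den Bussche [1] showed that arity is redundant in Sequence Datalog, because concatenation and two distinct letters can encode a pair of sequences as one sequence.

Their paper ends with a question, first raised in [13], about a setting where that encoding is unavailable. They ask for the functions on finite sets of numbers that stratified monadic Datalog can express when addition is the only operation. Behind it lies a more general question, which is our subject: *what property of the built-in relations makes unary predicates sufficient?*

Two natural guesses are wrong.

- A pairing function is not necessary. Successor and the function ⌊1.01x⌋ already suffice to express every computable function on finite sets.
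- The ability to simulate a universal machine is not sufficient. With successor, the function x + ⌊√x⌋ and a test for its range, monadic programs can run any counter machine. Yet some very simple functions on sets remain out of reach.

The reason is that a monadic program stores a bounded number of bits at each element. A region with a small boundary therefore cannot report its contents to the rest of the structure. Graphs that have finite regions with arbitrarily small relative boundary are called *amenable*. We show that, in broad classes of structures, bottlenecks are the only obstruction.

Call a structure *complete* if monadic programs over it express every computable function on finite sets. Our results are the following.

1. A connected, effective structure of bounded degree becomes complete under some computable finite coloring if and only if its graph is one-ended and non-amenable (Theorem 6.1). One coloring serves for all queries. If the condition fails, one fixed query is inexpressible under every coloring.

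2. For successor and finitely many strictly increasing computable functions with range tests, no coloring is needed. The structure is complete if and only if it is non-amenable (Theorem 6.3). The difficulty is a circularity: the program must distribute routing instructions along the very routes that they describe.

3. For successor, order and finitely many Presburger-definable relations, of any arity and degree, there is a dichotomy (Theorem 7.1). Either the expressible queries are exactly those of finite automata, or the structure is complete.

In each complete case we also obtain all monotone computable queries without negating any input or intermediate predicate. The question about addition is a special case of the second result (Example 6.5).

The closest earlier results concern addition or undecidability. Jeż and Okhotin [14] represent all recursively enumerable sets as least solutions of equations over sets of integers with union, intersection and addition. Schweikardt [20] shows that monadic least fixed-point logic with addition describes linear-time computation on finite strings. Robinson [19], Elgot and Rabin [8], and Thomas [21] prove that monadic second-order logic becomes undecidable when doubling or other increasing functions are added to successor. These works simulate computations. They do not determine when a whole input set can be brought to a computation, and as the second example above shows, that is a different matter.

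Section 2 defines structures and programs, and Section 3 defines completeness and the two geometric conditions. Sections 4 and 5 contain the expressibility and inexpressibility results, which are combined in Section 6. Section 7 treats linear arithmetic. Section 8 discusses further related work and an open problem.

## 2 Structures and monadic Datalog

We assume familiarity with stratified Datalog.

### 2.1 Structures

A *structure* has universe ℕ and finitely many relations, called *built-ins*. No arithmetic is available unless it is listed among them. In the *graph* of a structure (its Gaifman graph), two distinct elements are adjacent if they occur together in a tuple of a built-in. Distance, degree and connectedness refer to this graph. A structure of bounded degree is *effective* if its relations are decidable and the list of neighbors of an element is computable.

A *coloring* is a map from ℕ to a finite set. To add it to a structure is to add each color class as a unary built-in. This does not change the graph.

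### 2.2 Syntax and semantics

Programs have a unary input predicate R and finitely many IDB predicates, including a unary output predicate S. Terms are variables and constants from ℕ. Rule bodies consist of possibly negated atoms over R, the IDB predicates, the built-ins and equality. Negation is stratified.

A program is *monadic* if all its IDB predicates are unary. It is *positive* if it negates neither R nor any IDB predicate. A positive program may still negate built-ins.

Given a finite set A as the value of R, the strata are evaluated in order, each by its least model, with variables ranging over ℕ. As in [1], the program *terminates* on A if the result is finite.

## 3 Queries, completeness, and amenability

A *query* is a total computable function Q from finite subsets of ℕ to finite subsets of ℕ. It is *monotone* if A ⊆ B implies Q(A) ⊆ Q(B). A program *expresses* Q if on every finite input A it terminates with S = Q(A).

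**Definition 3.1 (Completeness).** A structure is *complete* if every query is expressed by a monadic program. It is *strongly complete* if two strata always suffice and, moreover, every monotone query is expressed by a positive monadic program.

If successor is built in, programs of unrestricted arity express every query, since they can keep the registers of a counter machine in the arguments of a predicate. For such structures, completeness thus says precisely that arity is redundant for expressing queries.

For X ⊆ ℕ, let ∂X be the set of elements outside X that have a neighbor in X.

**Definition 3.2 (Geometry).** A connected structure of bounded degree is

- *non-amenable* if there is ε > 0 such that |∂X| ≥ ε|X| for every finite X;
- *one-ended* if deleting any finite set from its graph leaves exactly one infinite component.

In the one-ended case, that component contains all but finitely many elements. A bounded-degree structure that includes successor is always one-ended.

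## 4 Expressibility results

In Sections 4.1–4.3, the structure is connected, effective, of bounded degree, one-ended and non-amenable. We show that a suitable coloring makes it strongly complete. Section 4.4 removes the coloring for increasing functions.

### 4.1 Private rays

We first give every element its own routes to infinity. The link between non-amenability and injections of the following kind is classical [4, 7], and the way we make the injection computable is due to Kierstead [15]. We use Hall's theorem in the following form [12]: a family of finite sets has distinct representatives if and only if every n of its members have a union of size at least n, for all n.

**Lemma 4.1.** For every k there are r ≥ 1 and a computable injection φ: ℕ × {0,…,k} → ℕ such that

1. φ(v,j) is within distance r of v;
2. the directed graph with edges v → φ(v,j) has no cycles.

*Proof.* We first construct an injection on ℕ × {0,…,k+1}. Choose r with (1+ε)^r ≥ 2(k+2). For a finite set Z of pairs, let Γ(Z) be the set of elements within distance r of a first component of Z. By non-amenability, |Γ(Z)| ≥ 2|Z|. So Hall's theorem gives an injection satisfying (1).

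To compute one, it suffices to decide whether a partial injection satisfying (1), with t values assigned, extends to a total one. We can then assign values one at a time, preserving extendibility.

Extension fails exactly when some finite set Z of unassigned pairs has fewer than |Z| unused elements in Γ(Z). Take such a Z that is minimal. Since |Γ(Z)| ≥ 2|Z|, we have |Z| < t, and Γ(Z) contains a used element. By minimality, Z cannot be split into two nonempty parts with disjoint Γ-sets. Hence all first components of Z lie within distance 2rt of a used element. Only finitely many sets Z need to be checked.

It remains to remove the cycles. All in-degrees are at most one, so each v lies on at most one cycle. By inspecting {0,…,v} we can decide whether v is the largest element of a cycle. If it is, discard the edge of that cycle that leaves v. Otherwise, discard the edge numbered k+1. Renumber the remaining edges. ∎

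For 1 ≤ j ≤ k, the *ray of (v,j)* is the sequence u₀, u₁, … with u₀ = φ(v,j) and uₜ₊₁ = φ(uₜ,0). By injectivity, no ray repeats an element, and different rays are disjoint. By (1), we can decide whether an element has the form φ(v,j), and find v and j.

### 4.2 Computable functions in rule heads

Let h be a computable partial function with decidable domain. A *push rule* for h has the form

    T'(h(x)) ← T(x).

It derives T′(h(x)) for each x in T on which h is defined. Push rules are not part of our language, but we can simulate them.

**Lemma 4.2.** Let h₁,…,hₖ be computable partial functions with decidable domains. There is a computable coloring under which every push rule for one of them can be replaced by positive monadic rules. The auxiliary predicates are finite whenever T is finite.

*Proof.* Take φ and r from Lemma 4.1. Enumerate without repetition the pairs (v,j) for which hⱼ(v) is defined. For the t-th pair, choose a simple path, its *bridge*, that

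- starts on the ray of (v,j);
- ends on the ray of (hⱼ(v),1);
- avoids {0,…,t} and all earlier bridges.

Such a path exists because rays are infinite and the graph is one-ended. We find one by search. An element u can only lie on bridges numbered below u, so we can decide whether, and where, it lies on a bridge.

A *token* is an element together with one of the modes start₁,…,startₖ, out, across, in, end. Tokens move as follows.

| Token | Next token | Condition |
|---|---|---|
| (v, startⱼ) | (φ(v,j), out) | hⱼ(v) is defined |
| (u, out) | (φ(u,0), out) | no bridge starts at u |
| (u, out) | (u, across) | a bridge starts at u |
| (u, across) | (u′, across) | u′ follows u on a bridge |
| (u, across) | (u, in) | a bridge ends at u |
| (φ(v,0), in) | (v, in) | |
| (φ(v,1), in) | (v, end) | |

Suppose hⱼ(v) is defined. The only bridge that starts on the ray of (v,j) is its own. So the token (v, startⱼ) runs out along that ray, crosses the bridge, and runs in along the other ray. It stops at (hⱼ(v), end) after finitely many moves.

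Each move covers distance at most r. Greedily compute a coloring κ in which distinct elements within distance 2r have different colors. Let the color of u record κ(u) and, for each mode, the κ-value and the mode of the next token, if there is one. Use a fresh predicate Tok_m for each mode m, and the *token rules*

    Tok_m'(y) ← Tok_m(x), C(x), C'(y), path(x,y).

Here C is a color that sends mode m to mode m′, and C′ is a color with the κ-value that C prescribes for this move. The expression path(x,y) ranges over the finitely many conjunctions of atoms that describe a path of length at most r. By the choice of κ, these rules perform exactly the moves in the table. Finally, copy T into the predicate for startⱼ, and copy the predicate for end into T′. ∎

### 4.3 All queries

**Proposition 4.3.** There is a computable coloring under which the structure is strongly complete. The programs use colors only in token rules.

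*Proof.* Code binary words, pairs ⟨x,j⟩ and machine configurations by numbers, in a fixed computable way. By Lemma 4.2 we may use push rules for any finite list of computable partial functions with decidable domains. The list must not depend on the query.

We first simulate a *lookup*

    T'(w) ← T(w), L(|w|),

where w is a word, |w| is its length, and L is a possibly negated unary predicate. With fresh predicates, write:

    U(⟨|w|,w⟩) ← T(w).
    U(⟨x,j⟩)   ← U(⟨x,j+1⟩).
    V(x)       ← U(⟨x,0⟩).
    W(⟨x,0⟩)   ← V(x), L(x).
    W(⟨x,j+1⟩) ← W(⟨x,j⟩), U(⟨x,j⟩).
    T'(w)      ← W(⟨|w|,w⟩), T(w).

Each line is a push rule, possibly preceded or followed by a rule with a single variable. For w in T, the predicate U contains ⟨|w|,j⟩ for every j up to the code of w. Thus W contains ⟨|w|,w⟩ exactly when L(|w|) holds. All these predicates are finite if T is.

A binary word denotes the set of its positions that carry a 1, counting from 0. Fix a deterministic universal machine that, on input w01^e, runs machine number e on w. Let *init* give its initial configuration, and let *step* give the next configuration, if there is one. Let *print* be defined on the configurations that have just printed a number, and return that number.

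Given a query Q, let machine e print the elements of Q(B) and halt, where B is the set denoted by its input. The first stratum is

    Low(x) ← R(x).
    Low(x) ← Low(x+1).

The second stratum is

    Pre(empty word).
    Pre(w1) ← Pre(w), R(|w|).
    Pre(w0) ← Pre(w), Low(|w|), ¬R(|w|).
    Word(w) ← Pre(w), ¬Low(|w|).
    Conf(init(w01^e)) ← Word(w).
    Conf(step(c)) ← Conf(c).
    S(print(c)) ← Conf(c).

Apart from one fact and one copying rule, these rules are compositions of lookups and push rules. The suffix 01^e is appended one letter at a time, so the functions used do not depend on e.

On input A, the predicate Pre contains the prefixes of the shortest word that denotes A, and Word contains just that word. So the program terminates with S = Q(A).

If Q is monotone, delete the two negated literals. Word then consists of finitely many words, and they denote exactly the subsets of A. The output is the union of the sets Q(B) for B ⊆ A, which is Q(A). ∎

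### 4.4 Removing the coloring

Let f₁,…,fₖ: ℕ → ℕ be strictly increasing and computable. Write 𝒩(f₁,…,fₖ) for the structure whose built-ins are successor, the graphs of the fᵢ, and their ranges Ranᵢ. It is connected, effective, of bounded degree and one-ended. In this subsection we assume that it is non-amenable.

We may also assume that fᵢ(x) > x for all x. Indeed, an identity function can be discarded. The fixed points of any other fᵢ form a finite initial segment, on which we redefine fᵢ(x) as x+1. This leaves the graph unchanged, and constants handle the finitely many exceptions in rules. Put f₀(x) = x+1, with range ℕ∖{0}.

A *walk* is a composition of functions fᵢ and their partial inverses. For a fixed walk ω, the condition ω(x) = y can be written in a rule body.

An *i-source* is a number outside the range of fᵢ. Its orbit under fᵢ is an *i-lane*. For each i, the i-lanes partition ℕ. An *i-entry of n* is a number fᵢ(x) with x < n ≤ fᵢ(x). Equivalently, it is an element of the interval [n, fᵢ(n)) that is not an i-source.

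Each i-lane that begins below n contains exactly one i-entry of n, and there are no other i-entries. Moreover, ∂[0,n) consists of entries. So non-amenability implies that some function, say f₁, has infinitely many sources.

We show that a program can produce any computable coloring on demand.

**Lemma 4.4.** For every computable coloring χ there is a positive monadic program, with predicates Need and Col_c for the colors c, that has the following properties whenever finitely many Need facts are supplied.

1. Its result is finite.
2. If it derives Col_c(x), then χ(x) = c.
3. If x is in Need and χ(x) = c, then it derives Col_c(x).

*Proof.* The proof has three steps. First, a bounded amount of information at each entry of n lets local rules color all of [0,n). Second, an automaton that moves along ℕ can compute this information. Third, the information can be sent back along the lanes.

**Step 1: Colors that carry one another.** Take φ and r from Lemma 4.1 with k = 1, so that each v has one ray. Refining χ if necessary, assume that the color of u says whether u has the form φ(v,j). If it does, let the color also specify j and a walk of length at most r from u to v.

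Introduce predicates Msg_c. Call Col_c(u) *true* if χ(u) = c. Call Msg_c(u) *true* if u lies on the ray of an element of color c. Use the rules

    Msg_c(v) ← Msg_c(u), Col_d(u), ω(u)=v.   % d specifies 0 and ω
    Col_c(v) ← Msg_c(u), Col_d(u), ω(u)=v.   % d specifies 1 and ω

They move a message back along a ray and deliver it to the owner of that ray. From finitely many true facts they derive only finitely many facts, all true.

Fix n. For each v < n, let u be the first element of the ray of v that is at least n. Call the true Col fact and the true Msg fact at u *seeds for n*. We claim that the seeds yield the color of every v < n.

Use induction on the length of the longest directed φ-path from v inside [0,n), which is finite by Lemma 4.1(2). The elements of the ray before u have shorter such paths, so their colors are derived. The color of u is a seed. Hence the message at u travels all the way back to v, which proves the claim.

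Each seed lies at some u ≥ n within distance r of [0,n). A path witnessing this passes through an i-entry y of n, for some i. Record the seed at (i,y), by giving its predicate and a walk of length at most r from y to u. The set of records at (i,y) is its *parcel*. Parcels come from a fixed finite set, and all parcels for n can be computed from n.

**Step 2: Computing the parcels.** Consider a deterministic finite automaton that visits 0, 1, 2, … in order. Every lane stores a symbol from a finite alphabet. At x, the automaton reads, for each i, the symbol of the i-lane through x. This is a special symbol *new* if x is an i-source. It then overwrites these symbols and changes state.

The automaton works in rounds. A round starts at the next 1-source, say n. There the automaton marks, for every i, the i-lane through n. Successive visits to this marked lane delimit the *i-laps*

[n, fᵢ(n)), [fᵢ(n), fᵢ(fᵢ(n))), ….

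An i-lane that has been met in one i-lap is met exactly once in every later i-lap. Since fᵢ is increasing, the relative order of the lanes stays the same.

The automaton can therefore run a counter machine. The value of a counter is the number of 1-lanes that carry a certain flag. A zero test or a decrement takes one full 1-lap. An increment flags the lane of the next 1-source. Counter machines compute all computable functions [17].

A round proceeds as follows.

1. During the first i-lap, for each i, declare every position that is not an i-source to be an i-entry, and flag its i-lane as *waiting*. For i = 1, also give that lane the flag of the first counter. Continue until all first laps are over.
2. The first counter now holds the number of 1-sources below n. As n is itself a 1-source, this determines n. Compute the parcels for n.
3. For each i, go through the parcels of the i-entries in increasing order of entry. Load the parcel into the finite state and wait for a new i-lap. At the first waiting i-lane, *post* the parcel and remove the waiting flag.
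4. Clear all counters and marks. This ends the round.

Every round is finite. Since lanes keep their order, each parcel is posted on the lane of its own entry.

**Step 3: The rules.** Use a predicate State_q for each state, and a predicate Sym_{i,s} for each i and each symbol s. Start with the initial state at 0. A transition from state q and symbols s₀,…,sₖ to state q′ and symbols s′₀,…,s′ₖ gives rules with body

    State_q(x), Sym_{0,s0}(x), ..., Sym_{k,sk}(x).

They derive State_q′ at x+1 and, for each i, the symbol s′ᵢ at fᵢ(x). We also have

    Sym_{i,new}(x) ← State_q(x), ¬Ran_i(x).

What the automaton does at a visited position is determined by its state and the symbols read there. So positive rules define the following sets of visited positions:

- Start and End, where a round starts or ends, and NoEnd, where no round ends;
- Entry_i and NoEntry_i, where an i-entry is or is not declared;
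- Post_{i,p}, where parcel p is posted on an i-lane.

Parcels are returned and opened by

    Par_{i,p}(x) ← Post_{i,p}(x).
    Par_{i,p}(x) ← Par_{i,p}(y), NoEntry_i(y), f_i(x)=y.
    F(z) ← Par_{i,p}(y), Entry_i(y), ω(y)=z.   % for (F,ω) in p

A parcel is posted before the next round starts. The first entry that it meets on its way back is therefore its own. So a round that starts at n produces exactly the seeds for n.

Finally, add

    Need(x) ← Need(y), y=x+1.
    Go(x)   ← Start(x), Need(x).
    Go(y)   ← Go(x), NoEnd(x), y=x+1.

and add Go(x) to the bodies of the transition rules that leave the end of a round. The automaton now stops just after completing the first round whose starting point exceeds every element of Need. The three properties follow from Step 1. ∎

**Proposition 4.5.** If 𝒩(f₁,…,fₖ) is non-amenable, it is strongly complete.

*Proof.* Take the coloring and a program from Proposition 4.3. Add to each stratum a fresh copy of the program of Lemma 4.4, and replace the colors in token rules by the Col predicates. Add rules that put into Need every element within distance r of a token of that stratum, where r is the bound in the token rules. This introduces no new strata and no negated input or IDB predicates.

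We compare the two programs stratum by stratum. Let J be the finite result of the original stratum. Only finitely many elements lie within distance r of its tokens. Take J together with the result of Lemma 4.4 for these elements. By properties 1 and 2, this is a finite model of the new stratum. So the new least model is finite, and on the original predicates it is contained in J.

Conversely, by property 3, the new least model contains the colors needed to move each of its tokens. It is thus closed under the original rules, and contains J. ∎

## 5 Inexpressibility results

In this section the structure is connected and of bounded degree. It need not be effective, and it may include any coloring.

### 5.1 What can cross a boundary

The following is a cut-and-paste argument. Its point is that the information crossing a boundary is linear in the size of that boundary. In particular, the order in which facts are derived need not be recorded.

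**Lemma 5.1.** Let a monadic program express Q. There is a constant c such that, for every X ⊆ ℕ with finite boundary, the sets Q(A)∖X for finite A ⊆ X take at most 2^(c(|∂X|+1)) values.

*Proof.* Replace constants by variables constrained by singleton unary built-ins. Let m bound the number of variables in a rule. Put Y = ℕ∖X, which we may assume is nonempty. The *depth* of an element is its distance from Y. Let B consist of the elements of depth 1,…,m. By bounded degree, |B| = O(|∂X|).

Let J be the result on an input A ⊆ X, including the input facts. Its *trace* records:

- all facts of J about elements of B;
- for each rule, each set Z of its variables, and each j in {1,…,m+1}, whether the body literals that use only variables from Z can be jointly satisfied in J by elements of depth greater than j.

A trace has O(|∂X|+1) bits. It suffices to show that two results J and J′ with the same trace agree on Y.

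They have no input facts on Y. Assume that they agree on Y for all earlier strata. We show, by induction on derivations, that each fact of J on Y from the current stratum belongs to J′. The converse follows by symmetry.

Take the rule and valuation that derive the fact. Some j in {1,…,m+1} is not the depth of any value. Let Z be the set of variables whose values have depth greater than j. As the traces agree, we can give these variables new values of depth greater than j that satisfy their literals in J′. Keep the other values, which lie in Y ∪ B and include that of the head variable.

Literals that use only unchanged variables hold in J′. For built-ins this is clear. For other predicates it follows from the trace on B, and from the two induction hypotheses on Y.

A literal that uses both kinds of variables involves a built-in or equality, since all other predicates are unary. Its atom is false under both valuations, because an element of depth below j is neither equal nor adjacent to one of depth above j. So the literal is negated and still holds. The rule therefore derives the same fact in J′. ∎

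### 5.2 One query detects both obstructions

Let code(A) be the sum of 2^a over all a in A, and define

Q\*(A) = {0, 1, …, code(A)}.

This query is monotone.

**Proposition 5.2.** If a monadic program expresses Q\*, then the structure is non-amenable and one-ended.

*Proof.* Let X be finite and nonempty. At least 2^|X| − |X| ≥ 2^(|X|−1) of its subsets A have code(A) outside X. For these, the sets Q\*(A)∖X have different maxima. Lemma 5.1 gives |X| − 1 ≤ c(|∂X|+1). Since ∂X is nonempty, |X| ≤ (2c+1)|∂X|.

If the structure is not one-ended, deleting some finite set leaves at least two infinite components. Let X be one of them. Both X and its complement are infinite, so Q\*({a})∖X takes infinitely many values as a ranges over X. Since ∂X is finite, this contradicts Lemma 5.1. ∎

## 6 Combining the two directions

**Theorem 6.1.** For a connected, effective structure of bounded degree, the following are equivalent.

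1. It is one-ended and non-amenable.
2. Under some computable coloring it is strongly complete.
3. Under some coloring it is complete.
4. Under some coloring a monadic program expresses Q\*.

*Proof.* Proposition 4.3 gives (1) ⇒ (2), and (2) ⇒ (3) ⇒ (4) is immediate. Proposition 5.2 gives (4) ⇒ (1). ∎

**Example 6.2.** Take the sequences over two letters, numbered in a computable way. With built-ins for appending a letter, the graph is a binary tree. It is not one-ended, so no coloring makes it complete. Adding built-ins for prepending a letter preserves non-amenability and connects all sequences above any given length. Now a computable coloring gives completeness.

The theorem also applies to the Cayley graph of any infinite, finitely generated group with decidable word problem. No grid ℤ^d can be made complete, whereas the Cayley graph of a surface group of genus at least two can.

The coloring cannot simply be omitted from Theorem 6.1. Replace each element n of a structure by indistinguishable twins 2n and 2n+1. This preserves condition (1). However, swapping two twins is an automorphism, so no program with finitely many constants can select the even numbers from its input. For increasing functions, in contrast, we have an exact result about the structure itself.

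**Theorem 6.3.** Let f₁,…,fₖ be strictly increasing computable functions. The structure 𝒩(f₁,…,fₖ), consisting of successor, these functions and their ranges, is complete if and only if it is non-amenable. In that case it is strongly complete.

*Proof.* Combine Propositions 4.5 and 5.2. ∎

For one function the condition takes an elementary form.

**Proposition 6.4.** For strictly increasing f, the structure 𝒩(f) is non-amenable if and only if there is r such that every number is within graph distance r of a number outside the range of f.

*Proof.* Call the numbers outside the range sources. Suppose that r exists, and let b bound the size of a ball of radius r. Let X be finite, and let X′ be its r-neighborhood. Then X′ contains at least |X|/b sources. Their orbits are infinite and disjoint, and each meets ∂X′. Every element of ∂X′ is within distance r of ∂X. Hence |X|/b ≤ |∂X′| ≤ b|∂X|.

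Suppose that no r exists. The difference f(y) − y is nondecreasing. If it is bounded, initial segments have bounded boundary, and the structure is amenable. Otherwise fix ℓ. Only finitely many y satisfy f(y) − y < ℓ, and they lie within bounded distance of a source. So some x is at distance more than 2ℓ from all of them and from all sources.

Consecutive numbers in the range of f have consecutive preimages. It follows by induction that f^(−i)(x+j) = f^(−i)(x) + j for 0 ≤ i,j < ℓ. These ℓ² numbers are distinct and form a square grid, whose boundary has at most 4ℓ elements. As ℓ is arbitrary, the structure is amenable. ∎

**Example 6.5.** The structure 𝒩(f) is complete for f(x) = ⌊1.01x⌋, for f(x) = x², and for the function that enumerates the primes. It is incomplete for f(x) = x + ⌊√x⌋, where [0,n) has a boundary of size O(√n). The counters in the proof of Lemma 4.4 still work for that function, since they only require infinitely many sources. When f(x+1) − f(x) is bounded, rules can test non-membership in the range directly, so the range test need not be built in.

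For f(x) = 2x+1, the built-in literals in our programs can be written as y = x+1, y = x+x+1 and x = z+z, together with equalities. So the language with addition asked about in [1, 13] expresses every computable function on finite sets, and expresses the monotone ones without negation. It never needs to add two different variables.

## 7 Linear arithmetic

Arithmetic comparisons have unbounded degree, so Section 5 does not apply to them. We can nevertheless classify all finite sets of linear-arithmetic built-ins that include successor and order.

A relation is *Presburger* if it is first-order definable in (ℕ,+). It is *regular* if it is a Boolean combination of conditions xᵢ − xⱼ ≤ c, xᵢ ≤ c and xᵢ ≡ c (mod M). A query Q is *regular* if the relation B = Q(A) is definable in weak monadic second-order logic over (ℕ,<). Equivalently, a finite automaton recognizes this relation when it reads the characteristic words of A and B in parallel, padded with zeros to any common length [5].

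**Theorem 7.1.** Let the built-ins be successor, order and finitely many Presburger relations. If all of them are regular, monadic programs express exactly the regular queries. Otherwise, the structure is strongly complete.

The main task is to extract an increasing function from an arbitrary non-regular relation. Milchior [16] does this by first-order definitions, in proving an undecidability result. A rule body requires an *existential* definition, which the next lemma provides. Its first step, using sections and periodicity, follows Muchnik [18] and Bès [3].

We use two standard descriptions of a Presburger set [9]. It is a Boolean combination of linear inequalities and congruences. It is also a finite union of *linear sets* a + ℕv₁ + … + ℕvₑ, with nonzero *periods* vᵢ in ℕ^d. A set is *recognizable* if it is a finite union of products of ultimately periodic subsets of ℕ.

Given E ⊆ ℕ^d, call a subset of ℕ^d *local* if it is a Boolean combination of conditions y + v ∈ E, with v in ℤ^d, and conditions yᵢ ≤ c. If T is local, so is the set of y with y + v ∈ T.

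**Lemma 7.2.** If E is Presburger and not recognizable, then some local set has the form a + ℕw, where w has at least two nonzero coordinates.

*Proof.* We use induction on d. For d = 1 there is nothing to prove. If a section of E obtained by fixing yᵢ = c is not recognizable, apply the induction hypothesis to it and add the condition yᵢ = c. So assume that all sections are recognizable. Call a vector *positive* if all its coordinates are positive.

**Step 1: A local set along a proper subspace.** Let M be a common modulus for the congruences that define E, and let eᵢ be the unit vectors. Let F be the local set of those y for which, for some i, exactly one of y and y + Meᵢ lies in E. Some inequality must change its truth value between these two points. So F lies in finitely many affine hyperplanes.

If F missed some orthant [t,∞)^d, membership in E there would depend only on residues modulo M. The rest of E is covered by finitely many sections, so E would be recognizable. Hence F meets every such orthant.

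Write F as a union of linear sets F₁,…,Fₚ, and let Lᵢ be the rational span of the periods of Fᵢ. Some Lᵢ contains a positive vector. Choose such a span L that is maximal under inclusion, say L = L₁. It is a proper subspace, since F lies in finitely many hyperplanes.

Choose a combination v of the periods of F₁, with positive integer coefficients, that lies in no Lᵢ other than L. This is possible because, by maximality, each such Lᵢ meets L in a proper subspace of L. The vector v is positive. Put

T = {y : y, y+v, …, y+pv all belong to F}.

This set is local and contains F₁. For y in T, two of the listed points lie in the same Fᵢ, so v ∈ Lᵢ and Lᵢ = L. Thus T lies in finitely many translates of L.

**Step 2: A single direction.** Write T as a finite union of linear sets, and let K be the cone generated by all their periods. It lies in L and in the nonnegative orthant, and it contains a positive vector. If all its extreme rays were coordinate axes, all d axes would occur, contradicting that L is proper. So an extreme ray is spanned by a period u with at least two nonzero coordinates.

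Choose an integer linear form λ that vanishes on u and is positive on all periods not parallel to u. Let T′ be the local set of all y in T such that y − z ∉ T for every period z with λ(z) > 0. A representation of a point of T′ uses none of these periods. So T′ lies in finitely many lines parallel to u.

Moreover, T′ is infinite. Indeed, λ is bounded below on T and takes some value infinitely often. Let c be the least such value. Only finitely many points of T have a smaller value, so all but finitely many points of T with value c belong to T′.

**Step 3: A single progression.** Since T′ is Presburger, it is ultimately periodic on each of its lines. Sufficiently far in direction u, it therefore agrees with a nonempty set P ⊆ ℤ^d that lies on these lines and is invariant under a positive multiple of u.

The translations that preserve P form a group ℤw, where w is a positive rational multiple of u. The set P has finitely many orbits under this group. For y and y′ in different orbits, P − y and P − y′ differ. Hence there is a radius ρ within which all these differences are visible.

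Fix one orbit. Select the points y of T′ that are sufficiently far out and for which T′ − y has the pattern of that orbit within radius ρ. They form a local set a + ℕw. ∎

*Proof of Theorem 7.1.* Suppose that some built-in is not regular. For each ordering of its coordinates, consider its tuples with x₁ ≤ … ≤ x_d and form the set of gap vectors

(x₁, x₂ − x₁, …, x_d − x_(d−1)).

If all these sets were recognizable, the built-in would be regular. So Lemma 7.2 applies to one of them.

A local condition on gap vectors translates into an existential formula about the original tuple. This formula uses constants, successor, order and the possibly negated built-in. The two nonzero coordinates of w give two original coordinates that grow at different positive rates. Projecting onto these, we existentially define a relation

{(a + pt, b + qt) : t ∈ ℕ}, with 0 < p < q.

After dropping finitely many pairs, we may assume b > a. Define

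- f(x) = x + b − a for x < a;
- f(a + pt + i) = b + qt + i for t ∈ ℕ and 0 ≤ i < p.

This function is strictly increasing, and f(x) > x. The numbers outside its range are those below b − a and those of the form b + qt + i with p ≤ i < q. So the graph of f and the complement of its range are both existentially definable.

By Proposition 6.4 and Theorem 6.3, 𝒩(f) is strongly complete. The programs constructed for it never negate the graph of f. Substitute the existential definitions into their rule bodies, splitting disjunctions into separate rules. This proves strong completeness of the given structure.

Now suppose that all built-ins are regular. They are then definable in weak monadic second-order logic. The result of a terminating stratum is the least tuple of finite sets closed under its rules, so it is definable as well. Hence every expressible query is regular.

Conversely, let a deterministic automaton with c states recognize B = Q(A). Let n be the least number above all elements of A. Then Q(A) ⊆ [0,n+c). Otherwise, pumping between position n and the last element of Q(A) would give a second output for A.

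A first stratum computes this interval. A second computes, at each position, the states reachable from the left end and the states from which the right end can be reached with acceptance. It reads A on the first track and allows either bit on the second. It outputs x if a transition at x with second bit 1 joins a state of the first kind to a state of the second kind. Since the accepted second track is unique, the output is Q(A). ∎

## 8 Conclusion

In Sequence Datalog, arity is redundant because of a pairing trick. For the bounded-degree structures studied here, what matters is whether information can leave every region fast enough. In linear arithmetic with successor and order, every non-regular built-in provides enough room.

Some of our ideas have counterparts elsewhere. In symbolic dynamics, Barbieri, Sablik and Salo [2] use paradoxical decompositions to give each element of a group its own computation space. Amenability and multiple ends are obstructions in their setting too, although their problem concerns tilings and group actions. The form of our completeness statements, with two strata in general and no negation of stored predicates for monotone queries, parallels Cabibbo's results on Datalog with value invention [6]. There, arities are unrestricted.

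We leave open a case between Theorems 6.1 and 6.3. Successor rules out the symmetry that made a coloring necessary in Section 6. Our method for removing the coloring, however, also uses that the other built-ins are increasing functions. Is every effective, non-amenable structure of bounded degree that includes successor complete?

## References

[1] H. Aamer, J. Hidders, J. Paredaens, and J. Van den Bussche. Expressiveness within Sequence Datalog. *ACM Transactions on Database Systems*, 50(3), article 12, 2025. Earlier versions: PODS 2021 and arXiv:2206.06754.

[2] S. Barbieri, M. Sablik, and V. Salo. Groups with self-simulable zero-dimensional dynamics. arXiv:2104.05141, 2021.

[3] A. Bès. Expansions of MSO by cardinality relations. *Logical Methods in Computer Science*, 9(4), 2013.

[4] J. Block and S. Weinberger. Aperiodic tilings, positive scalar curvature, and amenability of spaces. *Journal of the AMS*, 5, 1992.

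[5] J. R. Büchi. Weak second-order arithmetic and finite automata. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 6, 1960.

[6] L. Cabibbo. The expressive power of stratified logic programs with value invention. *Information and Computation*, 147, 1998.

[7] W. Deuber, M. Simonovits, and V. T. Sós. A note on paradoxical metric spaces. *Studia Scientiarum Mathematicarum Hungarica*, 30, 1995.

[8] C. C. Elgot and M. O. Rabin. Decidability and undecidability of extensions of second (first) order theory of (generalized) successor. *Journal of Symbolic Logic*, 31, 1966.

[9] S. Ginsburg and E. H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific Journal of Mathematics*, 16, 1966.

[10] G. Gottlob and C. Koch. Monadic Datalog and the expressive power of languages for Web information extraction. *Journal of the ACM*, 51, 2004.

[11] M. Grohe. Arity hierarchies. *Annals of Pure and Applied Logic*, 82, 1996.

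[12] M. Hall, Jr. Distinct representatives of subsets. *Bulletin of the AMS*, 54, 1948.

[13] J. Hidders, J. Paredaens, and J. Van den Bussche. J-Logic: Logical foundations for JSON querying. In *Proceedings of PODS*, 2017.

[14] A. Jeż and A. Okhotin. Least and greatest solutions of equations over sets of integers. In *Proceedings of MFCS*, 2010.

[15] H. A. Kierstead. An effective version of Hall's theorem. *Proceedings of the AMS*, 88, 1983.

[16] A. Milchior. Undecidability of satisfiability of expansions of FO[<] over words with a FO[+]-definable set. *Computability*, 6, 2017.

[17] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[18] A. A. Muchnik. The definable criterion for definability in Presburger arithmetic and its applications. *Theoretical Computer Science*, 290, 2003.

[19] R. M. Robinson. Restricted set-theoretical definitions in arithmetic. *Proceedings of the AMS*, 9, 1958.

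[20] N. Schweikardt. On the expressive power of monadic least fixed point logic. *Theoretical Computer Science*, 350, 2006.

[21] W. Thomas. A note on undecidable extensions of monadic second order successor arithmetic. *Archiv für mathematische Logik und Grundlagenforschung*, 17, 1975.
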